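# A Short Proof that Gradient Flow Learns Robust Classifiers for Orthonormal GMMs

Claude

*Autonomous unpublished manuscript*

## Abstract

Standard training usually produces classifiers that small adversarial perturbations can fool. The main theorem of Min & Vidal (2025) gives an exception: on a Gaussian mixture with orthonormal centers, gradient flow on a two-layer polynomial ReLU network finds a nearly optimal robust classifier. This paper gives a short, self-contained proof of that theorem. First, a spectral-norm bound on the noise lets us replace each cluster by its center, uniformly over all neuron directions. Next, a Cauchy–Schwarz estimate shows that aligned neurons drift very slowly while their norms grow. The proof tracks no activation patterns and uses no Taylor expansion in the noise. It gives the stated error rates under the original hypotheses, on a time interval that is longer when the degree of the activation is below four.

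## 1. Introduction

Neural networks are sensitive to *adversarial attacks* (Szegedy et al., 2014), and the training algorithm is partly responsible. On clustered data, gradient methods lead two-layer ReLU networks to non-robust solutions although robust ones exist (Frei et al., 2023), because the neurons learn class averages instead of individual clusters (Min & Vidal, 2024; Li et al., 2025). Min & Vidal (2024) conjectured that a polynomial ReLU (pReLU) activation removes this failure. The main theorem of Min & Vidal (2025) confirms this for non-degenerate initializations. Its proof, the only one we know of, takes fourteen lemmas and four appendices, mostly spent on the sampling noise. This raises a question: *how much does one need to know about the noise?*

**Orthonormal Gaussian mixture**. The data comes from $K$ clusters $\mathcal N(\mu_k,\alpha^2I/D)$ in $\mathbb R^D$ with orthonormal centers, with $N$ samples per cluster. A noise vector has length about $\alpha$. However, when $D,N\ge\alpha^{-2}$, the root mean square of the noise along *every* direction is only $O(\alpha^2)$. This fact and the boundedness of the samples are all that we use.

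**Learning robust networks**. From these two facts we prove the following.

**Theorem** (Theorem 1 and Corollary 1, informal). *For $p>2$ and small $\alpha$, gradient flow from a small non-degenerate initialization comes within $O(\alpha^2)$ of a nearly optimal robust classifier in time $O(\log\frac1\alpha)$, and stays that close until time $\Omega(\alpha^{-2})$.*

**Notation**. We write $\sigma(z)=\max\{z,0\}$ and $[n]=\{1,\dots,n\}$. The unit sphere is $\mathbb S^{D-1}$, and $P_u=I-uu^\top$ for a unit vector $u$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Constants $C,c>0$ depend only on $p$ and $K$ and may change from line to line. We write $O(a)$ for a scalar or vector of norm at most $Ca$.

## 2. Robust Classifiers for the Orthonormal Gaussian Mixture

**Data model**. Let $\mu_1,\dots,\mu_K\in\mathbb R^D$ be orthonormal and let $1\le K_1<K$. Cluster $k$ has label $y_k=1$ if $k\le K_1$, and $y_k=-1$ otherwise. A sample from the mixture is $(\mu_k+\varepsilon,\,y_k)$, with $k$ uniform on $[K]$ and $\varepsilon\sim\mathcal N(0,\alpha^2I/D)$.

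We quote one probabilistic result (Davidson & Szarek, 2001, Theorem II.13). If $G$ is an $n\times d$ matrix with independent standard Gaussian entries, then

$$\mathbb P\big(\|G\|>\sqrt n+\sqrt d+s\big)\le e^{-s^2/2}\qquad(s\ge0).\tag{1}$$

For $\alpha\le\alpha_0\le\frac14$ and $D\ge\alpha_0^{-2}$, the choice $n=1$, $d=D$, $s=\sqrt D/(2\alpha_0)$ gives

$$\mathbb P(\|\varepsilon\|>1)\le\exp(-\alpha_0^{-4}/8).\tag{2}$$

**The target classifier**. Fix $p>2$ and define

$$F(x)=\sum_{k=1}^Ky_k\,\sigma^p(\langle x,\mu_k\rangle).$$

Every classifier has robust error bounded away from zero at $\ell_2$-radius $\frac{\sqrt2}2$ (Min & Vidal, 2025, Proposition 1). We use this fact only to interpret our results. Functions close to $F$ nearly attain that radius, as the following variant of their Proposition 3 shows. Let $\Pi$ be the orthogonal projection onto the span of the centers.

**Proposition 1.** *Let $f$ be positively homogeneous of degree $p$, with $|f-F|\le\nu$ on $\mathbb S^{D-1}$. If $\|z\|\le3$ and $\sqrt2\,\|\Pi z-\mu_k\|<1-12^p\nu$, then $y_kf(z)>0$.*

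The proof is in Appendix A.

## 3. Robust Classifiers Found by Gradient Flow

### 3.1. Preliminaries: network, loss and initialization

**pReLU network**. With parameters $\theta=\{w_j,v_j\}_{j=1}^h$, the network is

$$f(x)=f(x;\theta)=\sum_{j=1}^hv_j\frac{\sigma^p(\langle x,w_j\rangle)}{\|w_j\|^{p-1}}.$$

**Balanced dataset and $\ell_2$-loss**. We draw independent samples $x_{k,i}\sim\mathcal N(\mu_k,\alpha^2I/D)$ for $k\in[K]$ and $i\in[N]$. For a function $\phi$ of $x$, let

$$\mathbb E_k\phi=\frac1N\sum_{i=1}^N\phi(x_{k,i}),\qquad\|\phi\|_k=(\mathbb E_k\phi^2)^{1/2}.$$

Training is by gradient flow:

$$\dot\theta=-\nabla\mathcal L(\theta),\qquad\mathcal L(\theta)=\frac12\sum_{k=1}^K\|y_k-f\|_k^2.$$

The main text of Min & Vidal (2025) omits the factor $1/N$. It is present in the dynamics they analyze (their Appendix E.1), and their time and loss scales refer to this normalization.

**Assumption 1** (Small and balanced initialization)**.** *For every $j$, we have $w_j(0)=\epsilon w_{j0}$ and $v_j(0)=\epsilon v_{j0}$, where $0<W_{\min}\le\|w_{j0}\|=|v_{j0}|\le W_{\max}$.*

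We write $s_j=\operatorname{sign}(v_{j0})$.

### 3.2. Main results: convergence for every $p>2$

#### 3.2.1. Non-degenerate initialization

The *Voronoi region* of cluster $k$ and the *void region* of a class $s\in\{\pm1\}$ are

$$\mathcal R_k=\{w:\langle w,\mu_k\rangle>0,\ \ \langle w,\mu_k\rangle>\langle w,\mu_l\rangle\text{ for all }l\ne k\text{ with }y_l=y_k\},$$

$$\mathcal R_s^\circ=\{w\ne0:\langle w,\mu_l\rangle\le0\text{ for all }l\text{ with }y_l=s\}.$$

Let $\operatorname{gap}(w,S)=1-\sup_{z\in S\setminus\{0\}}\cos(w,z)$.

**Assumption 2** (Non-degeneracy gap $\Delta\in(0,1)$)**.** *The set $[h]$ is partitioned into $\mathcal N_0,\mathcal N_1,\dots,\mathcal N_K$, with $\mathcal N_1,\dots,\mathcal N_K$ nonempty, such that:*

- *if $j\in\mathcal N_k$ with $k\in[K]$, then $s_j=y_k$, $w_{j0}\in\mathcal R_k$ and $\operatorname{gap}\big(w_{j0},\partial\bigcup_{l:\,y_l=y_k}\mathcal R_l\big)\ge\Delta$;*
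- *if $j\in\mathcal N_0$, then $w_{j0}\in\mathcal R^\circ_{s_j}$ and $\operatorname{gap}(w_{j0},\partial\mathcal R^\circ_{s_j})\ge\Delta$.*

These are the two assumptions of Min & Vidal (2025).

#### 3.2.2. Convergence on the orthonormal Gaussian mixture

**Theorem 1.** *Let $p>2$ and $\delta\in(0,1)$, and let Assumptions 1 and 2 hold. Let $\alpha_0$ be sufficiently small in terms of $p,K,\delta,\Delta,h,W_{\min},W_{\max}$, and suppose that*

$$\alpha\le\alpha_0,\qquad D\ge\alpha_0^{-2},\qquad\alpha_0^{-2}\le N\le\exp(\alpha_0^{-3}),\qquad\alpha_0^{9K}\le\epsilon\le\alpha_0^6.$$

*There are times $t^*<T^*$, with $t^*\le C\log\frac1{\alpha_0}$ and $T^*\ge c\,\alpha_0^{-2}$, such that with probability at least $1-\delta$, for all $t\in[t^*,T^*]$,*

$$\mathcal L(\theta(t))\le C\alpha_0^4\qquad\text{and}\qquad\sup_{x\in\mathbb S^{D-1}}|f(x;\theta(t))-F(x)|\le C\alpha_0^2.$$

*The constants $C$ and $c$ depend only on $p$ and $K$.*

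**Corollary 1** (Nearly optimal $\ell_2$-robustness)**.** *On the event of Theorem 1, fix $t\in[t^*,T^*]$. With probability at least $1-\exp(-\alpha_0^{-2})$, a new sample $(x,y)$ satisfies $y\,f(z;\theta(t))>0$ for all $z$ with $\|z-x\|\le\frac{\sqrt2}2-4\alpha_0$.*

**Comparison with prior work: the statement**. Theorem 1 contains Theorem 1 of Min & Vidal (2025). They assume $D,N\ge\tilde\Omega(\alpha_0^{-2})$, $N\le\tilde o(\exp(\alpha_0^{-2}))$ and $\epsilon=\tilde\Theta(\alpha_0^{8K})$, which fall within our ranges. Our error bounds are theirs without the logarithmic factors. Their horizon is $\tilde\Theta(\log\frac1{\alpha_0})+\tilde\Omega(\alpha_0^{-\min\{p-2,2\}})$, which ours matches for $p\ge4$ and exceeds for $p<4$. In both proofs, the constants depend on $K$, and the smallness required of $\alpha_0$ depends on $\delta$ and on the parameters of the initialization.

**Comparison with prior work: the proof**. The division into an alignment phase and a convergence phase is due to earlier work on small initialization (Maennel et al., 2018; Boursier et al., 2022; Min et al., 2024). From Min & Vidal (2025) we keep the ratios of cosines, the logistic equation for the norms, and the plan of bounding the later drift of the neurons. The ratio argument is also standard for the tensor power method (Anandkumar et al., 2014). Ge et al. (2021) study a similarly parametrized tensor model, and their local stability estimate has a restoring force proportional to the unfitted mass, as does (11) below.

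The simplification comes from the treatment of the noise. Min & Vidal (2025) expand in the noise separately for the cosines, their ratios, the network outputs and the norms, and they need each neuron to be active on its entire cluster. Here one uniform estimate (Lemma 3) and one refinement near the centers (Lemma 5) replace these computations. The ratio argument is needed only for the noiseless flow.

**Remark 1.** The rate $\alpha_0^2$ requires sharper alignment than the bound $1-\cos(w_j,\mu_k)=\tilde O(\alpha_0^2)$ of Min & Vidal (2025). The proof of their Lemma 17 replaces $\big\|w_j/\|w_j\|-\mu_k\big\|$ by $2(1-\cos(w_j,\mu_k))$, which is its square. With this corrected, their bound yields an error of $\tilde O(\alpha_0)$. Indeed, tilting $\mu_1$ in $F$ by an angle $\vartheta$ toward a unit vector $e$ orthogonal to all centers changes the value at $(\mu_1+e)/\sqrt2$ by order $\vartheta$. We prove that the *distance* is $O(\alpha_0^2)$, which gives the rate as stated.

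**Limitations**. As in the original theorem, the horizon is finite and the gap $\Delta$ is fixed. The latter excludes random initialization in high dimension.

#### 3.2.3. Proof sketch

**Overall proof** (Appendix B). Each neuron is described by its direction $u_j$ and its mass $\|w_j\|^2$. With $\eta=3\alpha_0^2$, replacing every cluster by its center changes the vector field driving the neurons by $O(\eta)$.

**Alignment phase** (Appendix C). Until time $\log\frac1\eta$ the network output is negligible, so $u_j$ follows gradient ascent of $s_jF$ on the sphere, up to an error $O(\eta)$. This brings each neuron of $\mathcal N_k$ within $O(\eta)$ of $\mu_k$.

**Convergence phase** (Appendix D). The total mass of $\mathcal N_k$ then grows logistically to $1+O(\eta)$. Up to higher-order terms, its neurons are pulled toward the empirical mean of cluster $k$, which is itself within $\eta$ of $\mu_k$. The higher-order terms need time of order $1/\eta$ to move a neuron by $\eta$.

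## 4. Conclusion

For $p>2$, the derivative of the pReLU activation is Lipschitz, so the effect of bounded noise on gradient flow is controlled by its directional second moments. This reduces the convergence theorem for orthonormal GMMs to a noiseless flow on the sphere, a logistic equation and one continuity argument. Random initialization is not covered by this argument and is a natural next question.

## References

- Anandkumar, A., Ge, R., Hsu, D., Kakade, S. M., and Telgarsky, M. Tensor decompositions for learning latent variable models. *JMLR*, 15, 2014.
- Boursier, E., Pillaud-Vivien, L., and Flammarion, N. Gradient flow dynamics of shallow ReLU networks for square loss and orthogonal inputs. *NeurIPS*, 2022.
- Davidson, K. R. and Szarek, S. J. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. I, 2001.
- Du, S. S., Hu, W., and Lee, J. D. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. *NeurIPS*, 2018.
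- Frei, S., Vardi, G., Bartlett, P. L., and Srebro, N. The double-edged sword of implicit bias: Generalization vs. robustness in ReLU networks. *NeurIPS*, 2023.
- Ge, R., Ren, Y., Wang, X., and Zhou, M. Understanding deflation process in over-parametrized tensor decomposition. *NeurIPS*, 2021.
- Li, B., Pan, Z., Lyu, K., and Li, J. Feature averaging: An implicit bias of gradient descent leading to non-robustness in neural networks. *ICLR*, 2025.
- Maennel, H., Bousquet, O., and Gelly, S. Gradient descent quantizes ReLU network features. arXiv:1803.08367, 2018.
- Min, H., Mallada, E., and Vidal, R. Early neuron alignment in two-layer ReLU networks with small initialization. *ICLR*, 2024.
- Min, H. and Vidal, R. Can implicit bias imply adversarial robustness? *ICML*, 2024.
- Min, H. and Vidal, R. Gradient flow provably learns robust classifiers for orthonormal GMMs. *ICML*, PMLR 267:44292–44350, 2025.
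- Szegedy, C., et al. Intriguing properties of neural networks. *ICLR*, 2014.

## A. Proofs, Part One: From convergence to robustness

*Proof of Proposition 1.* Put $b=\Pi z-\mu_k$, $a=1-|\langle b,\mu_k\rangle|$ and $a'=\|P_{\mu_k}b\|$. Then $a>\frac14$ and $a-a'\ge1-\sqrt2\|b\|>12^p\nu$. Since the $\ell_p$-norm is at most the $\ell_2$-norm,

$$y_kF(z)\ge a^p-(a')^p\ge a^{p-1}(a-a')>3^p\nu\ge|f(z)-F(z)|.\qquad\square$$

*Proof of Corollary 1, given Theorem 1.* Write $x=\mu_k+\varepsilon$. By (1) with $n=1$, $d=K$ and $s=2/\alpha_0$, we have $\|\Pi\varepsilon\|\le\alpha_0^2(1+\sqrt K+2/\alpha_0)\le3\alpha_0$ except with probability $\exp(-2\alpha_0^{-2})$. By (2), this bound and $\|\varepsilon\|\le1$ hold together with the claimed probability. In that case $\|z\|\le3$ and $\sqrt2\|\Pi z-\mu_k\|\le1-\sqrt2\alpha_0$. For small $\alpha_0$, Proposition 1 applies with $\nu=C\alpha_0^2$. $\square$

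## B. Proofs, Part Two: Neuron dynamics and the good event

From now on, the hypotheses of Theorem 1 are in force, and

$$\eta=3\alpha_0^2,\qquad q=\min\{p-1,2\}>1.$$

We take $\eta$ small whenever needed. The threshold never depends on $D$ or $N$.

### B.1. Neuron dynamics

Let $u_j=w_j/\|w_j\|$ and $m_j=\|w_j\|^2$. Let $M_k=\sum_{j\in\mathcal N_k}m_j$ for $0\le k\le K$, and $M=\sum_jm_j$. The bounds on $\epsilon$ give

$$M(0)\le hW_{\max}^2\alpha_0^{12}\le\eta^5,\qquad M_k(0)\ge W_{\min}^2\alpha_0^{18K}\ge\eta^{10K}\quad(k\in[K]).\tag{3}$$

For a unit vector $u$, define

$$V(u)=\sum_{k=1}^K\mathbb E_k\big[(y_k-f(x))\,\sigma^{p-1}(\langle x,u\rangle)\,x\big].$$

Neuron $j$ contributes $v_j\|w_j\|\sigma^p(\langle x,u_j\rangle)$ to $f$, so gradient flow reads

$$\dot v_j=\|w_j\|\langle V(u_j),u_j\rangle,\qquad\dot w_j=v_j\big(\langle V(u_j),u_j\rangle u_j+pP_{u_j}V(u_j)\big).$$

Thus $\|w_j\|^2-v_j^2$ is conserved, as usual for homogeneous networks (Du et al., 2018), and $v_j=s_j\|w_j\|$. It follows that $f(x)=\sum_js_jm_j\sigma^p(\langle x,u_j\rangle)$ and

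$$\dot u_j=p\,s_jP_{u_j}V(u_j),\qquad\dot m_j=2g_jm_j,\qquad g_j:=s_j\langle V(u_j),u_j\rangle.\tag{4}$$

The loss is $C^2$ wherever all $w_j\neq0$. It does not increase along the flow, so the $g_j$ stay bounded. Hence no $m_j$ reaches $0$ or $\infty$ in finite time, and the solution exists for all $t\ge0$.

**Lemma 1** (Initial margins)**.** *Let $c_l=\langle u_j(0),\mu_l\rangle$. If $j\in\mathcal N_k$ with $k\in[K]$, then $c_k\ge\Delta$, and $c_l\le c_k-\Delta$ for all $l\ne k$ with $y_l=y_k$. If $j\in\mathcal N_0$, then $c_l\le-\Delta$ for all $l$ with $y_l=s_j$.*

*Proof.* Every point of the closed ball of radius $\Delta$ around $u_j(0)$ has cosine at least $\sqrt{1-\Delta^2}>1-\Delta$ with $u_j(0)$. So the ball misses the boundary named in Assumption 2. The ball is connected, and the Voronoi regions of a class are disjoint open sets, so it lies in the same region as its center. Hence $u_j(0)-\Delta\mu_k\in\mathcal R_k$ in the first case, and $u_j(0)+\Delta\mu_l\in\mathcal R^\circ_{s_j}$ in the second. $\square$

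### B.2. Good event

**Lemma 2.** *With probability at least $1-\delta$, for all $k$, $i$ and all unit vectors $e$,*

$$\|x_{k,i}\|\le2\qquad\text{and}\qquad\|\langle x-\mu_k,e\rangle\|_k\le\eta.\tag{5}$$

*Proof.* The matrix with rows $x_{k,i}-\mu_k$, $i\in[N]$, equals $\alpha G/\sqrt D$ for a standard Gaussian matrix $G$. By (1) with $s=\sqrt D$, except with probability $e^{-D/2}$,

$$\sup_e\|\langle x-\mu_k,e\rangle\|_k=\frac{\alpha\|G\|}{\sqrt{ND}}\le\frac\alpha{\sqrt D}+\frac{2\alpha}{\sqrt N}\le\eta.$$

By (2) and a union bound, (5) fails with probability at most $Ke^{-D/2}+KN\exp(-\alpha_0^{-4}/8)$. This is below $\delta$ for small $\alpha_0$. $\square$

We assume (5) from here on, and the rest of the proof is deterministic. By (5), the empirical mean $\bar x_k=\mathbb E_kx$ satisfies $\|\bar x_k-\mu_k\|\le\eta$. Define the residual at the $k$-th center by

$$\rho_k=1-y_kf(\mu_k).$$

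**Lemma 3** (Replacing clusters by centers)**.** *If $M\le3K$, then for all $k$ and all unit vectors $u$,*

$$\|f-f(\mu_k)\|_k=O(\eta),\qquad V(u)=\sum_{l=1}^Ky_l\rho_l\,\sigma^{p-1}(\langle\mu_l,u\rangle)\,\mu_l+O(\eta).\tag{6}$$

*Proof.* For $a\in\{p-1,p\}$, the function $\sigma^a$ is Lipschitz on $[-2,2]$. So (5) gives

$$\|\sigma^a(\langle x,u\rangle)-\sigma^a(\langle\mu_k,u\rangle)\|_k=O(\eta).$$

Summing over the neurons with weights $m_j$ proves the first claim. Now fix a unit vector $e$. Each of the three factors $y_k-f(x)$, $\sigma^{p-1}(\langle x,u\rangle)$ and $\langle x,e\rangle$ is $O(1)$ for $\|x\|\le2$, and is within $O(\eta)$ of its value at $\mu_k$ in the norm $\|\cdot\|_k$. The same therefore holds for their product. Applying $\mathbb E_k$ and summing over $k$ gives the second claim in the arbitrary direction $e$. $\square$

## C. Proofs, Part Three: Alignment phase

### C.1. Auxiliary lemma

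**Lemma 4** (Noiseless flow)**.** *Let $j\in\mathcal N_k$ with $k\in[K]$, and let $u(t)\in\mathbb S^{D-1}$ solve $\dot u=y_kP_u\nabla F(u)$ with $u(0)=u_j(0)$. Then $\|u(t)-\mu_k\|\le\Delta^{-1}e^{-\lambda t}$, where $\lambda>0$ depends only on $p$ and $\Delta$.*

*Proof.* Extend the centers to an orthonormal basis $\mu_1,\dots,\mu_D$, and set $y_l=0$ for $l>K$. Let $c_l=\langle u,\mu_l\rangle$, so that $\dot c_l=py_k\big(y_l\sigma^{p-1}(c_l)-F(u)c_l\big)$. While $c_k>0$, the ratios $\xi_l=c_l/c_k$, $l\ne k$, satisfy

$$\dot\xi_l=-p\,c_k^{p-2}\big[1-y_ky_l\,\sigma^{p-2}(\xi_l)\big]\xi_l.$$

Each $\xi_l$ keeps its sign. The bracket is at least $1$ unless $y_l=y_k$ and $\xi_l>0$. In that case $\xi_l(0)\le1-\Delta$ by Lemma 1, and $\xi_l$ decreases whenever it lies in $(0,1)$. So the bracket is always at least $\beta=1-(1-\Delta)^{p-2}>0$.

Hence $\|\xi\|$ does not increase, and $c_k=(1+\|\xi\|^2)^{-1/2}\ge\Delta$ for all time. With $\lambda=p\Delta^{p-2}\beta$, we get $\|\xi(t)\|\le\Delta^{-1}e^{-\lambda t}$. Finally, $\|u-\mu_k\|\le\|\xi\|$, because these are the chord and the tangent of the same acute angle. $\square$

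### C.2. Alignment of the neurons

**Proposition 2.** *Let $t_1=\log\frac1\eta$. Then $M\le\eta$ on $[0,t_1]$. There is a constant $C_1=C_1(p,K)$ such that for all $k\in[K]$ and $j\in\mathcal N_k$,*

$$M_k(t_1)\ge\eta^{10K+3},\qquad\|u_j(t_1)-\mu_k\|\le C_1\eta.$$

*Proof.* **Masses.** While $M\le\eta$, we have $|\rho_l-1|\le\eta$ for all $l$. Then (4) and (6) give

$$\dot u_j=s_jP_{u_j}\nabla F(u_j)+O(\eta),\qquad g_j=s_jF(u_j)+O(\eta).\tag{7}$$

Since $|F|\le1$ on the sphere, $|\dot m_j|\le3m_j$. By (3), $M(t)\le\eta^5e^{3t}\le\eta^2$ for $t\le t_1$, so $M$ cannot reach $\eta$ in $[0,t_1]$. Likewise $M_k(t_1)\ge\eta^{10K}e^{-3t_1}=\eta^{10K+3}$.

**Contraction near the center.** Let $j\in\mathcal N_k$ and $d=\|u_j-\mu_k\|$, and suppose $d\le1$. We have $\langle u_j,\mu_k\rangle=1-d^2/2$, and $|\langle u_j,\mu_l\rangle|\le d$ for $l\ne k$. Hence $y_k\nabla F(u_j)=p\mu_k+O(d^q)$ and $P_{u_j}\mu_k=\mu_k-u_j+O(d^2)$. So (7) becomes

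$$\dot u_j=-p(u_j-\mu_k)+O(d^q+\eta).$$

Since $2p>4$ and $q>1$, there is $d_0=d_0(p,K)\in(0,1)$ such that

$$\tfrac{\mathrm d}{\mathrm dt}d^2\le-3d^2+C\eta^2\qquad\text{whenever }d\le d_0\text{ and }t\le t_1.\tag{8}$$

**Reaching the contraction region.** By Lemma 4, the noiseless flow from $u_j(0)$ is within $d_0/2$ of $\mu_k$ at a time $t_0=t_0(p,K,\Delta)$. Its vector field has Lipschitz constant $O(1)$ on the sphere. By (7) and Grönwall's inequality, $u_j(t_0)$ differs from it by at most $C\eta e^{Ct_0}$. For small $\eta$ we thus have $t_0\le t_1$ and $d(t_0)<d_0$. The right side of (8) is negative at $d=d_0$, so (8) holds on all of $[t_0,t_1]$. Therefore

$$d(t_1)^2\le e^{3t_0}\eta^3+C\eta^2\le(1+C)\eta^2.\qquad\square$$

## D. Proofs, Part Four: Convergence phase

### D.1. Auxiliary lemma

For $\eta\le r\le1$, call the network *$r$-aligned* if

$$M_0\le r,\qquad M_k\le2,\qquad\|u_j-\mu_k\|\le r\qquad(k\in[K],\ j\in\mathcal N_k).$$

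**Lemma 5.** *If the network is $r$-aligned, then for all $x\in\mathbb S^{D-1}$, $k\in[K]$ and $j\in\mathcal N_k$,*

$$f(x)=\sum_{l=1}^Ky_lM_l\,\sigma^p(\langle x,\mu_l\rangle)+O(r),\qquad\rho_k=1-M_k+O(r),\tag{9}$$

$$\dot M_k=2\big(1-M_k+O(r)\big)M_k,\tag{10}$$

$$\dot u_j=p\,\rho_kP_{u_j}\bar x_k+O\big(r^2+r^q\max_l|\rho_l|\big).\tag{11}$$

*Proof.* The first part of (9) holds because $\sigma^p$ is Lipschitz on $[-1,1]$, and the second part is the case $x=\mu_k$. Since $M\le3K$, Lemma 3 applies and gives $g_j=\rho_k+O(r)$. Summing $\dot m_j=2g_jm_j$ over $\mathcal N_k$ yields (10).

For (11), both $\dot u_j$ and $P_{u_j}\bar x_k$ are orthogonal to $u_j$, so it suffices to test against a unit vector $e\perp u_j$. Put

$$\psi(x)=\sigma^{p-1}(\langle x,u_j\rangle)\,\langle x,e\rangle.$$

On every cluster, one of the two factors is small.

- *Cluster $k$.* We have $|\langle\mu_k,e\rangle|=|\langle\mu_k-u_j,e\rangle|\le r$. So (5) gives $\|\langle x,e\rangle\|_k\le2r$, and it also gives $\|\sigma^{p-1}(\langle x,u_j\rangle)-1\|_k=O(r)$. Hence $\|\psi\|_k=O(r)$, and $\mathbb E_k\psi=\langle\bar x_k,e\rangle+O(r^2)$ by Cauchy–Schwarz.
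- *Cluster $l\ne k$.* We have $|\langle\mu_l,u_j\rangle|\le r$, so $\|\langle x,u_j\rangle\|_l\le2r$. Also $|\psi|\le C|\langle x,u_j\rangle|^q$ on the samples, with $1<q\le2$. Hence $\|\psi\|_l=O(r)$, and $\mathbb E_l\psi=O(r^q)$ by Jensen's inequality.

By (6), $y_l-f$ is within $O(\eta)$ of the constant $y_l\rho_l$ in $\|\cdot\|_l$. So (4) and Cauchy–Schwarz give

$$\langle\dot u_j,e\rangle=py_k\sum_l\mathbb E_l[(y_l-f)\psi]=py_k\sum_ly_l\rho_l\,\mathbb E_l\psi+O(\eta r).$$

Substituting the estimates of $\mathbb E_l\psi$, and using $\rho_k=O(1)$, proves (11). $\square$

### D.2. Proof of Theorem 1

Set

$$r=4(C_1+1)\eta,\qquad t^*=(10K+5)\log\tfrac1\eta,\qquad T^*=\kappa/r,$$

where $\kappa=\kappa(p,K)\in(0,1]$ is chosen in the second step below. These times have the sizes claimed in the theorem, and $t_1<t^*<T^*$ for small $\eta$.

By Proposition 2, the network is $r$-aligned at $t_1$. Let $T\in[t_1,T^*]$ be the largest time such that it is $r$-aligned throughout $[t_1,T]$. We show that all three defining inequalities are strict at $T$. By continuity, this forces $T=T^*$.

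**First step: masses.** By (10), $M_k$ decreases whenever it exceeds $1+Cr$. Since $M_k(t_1)\le\eta$, we get $M_k\le1+Cr<2$ on $[t_1,T]$. Also by (10), $z=1/M_k$ satisfies the linear inequality $\dot z\le2-2(1-Cr)z$, where $2(1-Cr)\ge1$. With Proposition 2,

$$z(t)\le\eta^{-(10K+3)}e^{-(t-t_1)}+\frac1{1-Cr}.$$

The first term is at most $\eta$ when $t\ge t^*$. Combining these bounds with (9), and with $\rho_k\ge1-\eta$ on $[0,t_1]$, we obtain

$$\rho_k\ge-Cr\quad\text{for }0\le t\le T,\qquad\quad|1-M_k|+|\rho_k|\le Cr\quad\text{for }t^*\le t\le T.\tag{12}$$

**Second step: directions.** Let $j\in\mathcal N_k$ with $k\in[K]$. On $[t_1,T]$ we have $\|P_{u_j}\bar x_k\|\le\|u_j-\bar x_k\|\le2r$. By (11),

$$\tfrac{\mathrm d}{\mathrm dt}\|u_j-\bar x_k\|^2=-2p\rho_k\|P_{u_j}\bar x_k\|^2+O\big(r^3+r^{1+q}\max_l|\rho_l|\big).$$

By (12), the first term is at most $Cr^3$. The residuals are $O(1)$ before $t^*$ and $O(r)$ afterwards. Since $\|u_j(t_1)-\bar x_k\|\le(C_1+1)\eta=r/4$, integration gives

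$$\|u_j(T)-\bar x_k\|^2\le\frac{r^2}{16}+Cr^3T^*+Cr^{1+q}t^*=r^2\Big(\frac1{16}+C\kappa+Cr^{q-1}t^*\Big).$$

Here $C$ does not depend on $\kappa$, so we choose $\kappa$ with $C\kappa\le\frac1{16}$. Since $q>1$, we have $r^{q-1}t^*\to0$ as $\eta\to0$. The right side is therefore at most $r^2/4$, and $\|u_j(T)-\mu_k\|\le r/2+\eta<r$.

**Third step: void neurons.** Let $j\in\mathcal N_0$ and $c_l=\langle u_j,\mu_l\rangle$. On $[0,T]$, equations (4) and (6) give

$$g_j=\sum_ls_jy_l\rho_l\,\sigma^p(c_l)+O(\eta),\qquad\dot c_l=p\big(s_jy_l\rho_l\,\sigma^{p-1}(c_l)-g_jc_l\big)+O(\eta).$$

Suppose that $c_l\le0$ for every $l$ with $y_l=s_j$. Then only the opposite class contributes to the sum, so $g_j\le Cr$ by (12). For $y_l=s_j$, it follows that $\dot c_l=pg_j|c_l|+O(\eta)\le Cr$. These coordinates start at or below $-\Delta$ by Lemma 1, and $Crt^*<\Delta$ for small $\eta$. So they stay negative, and $g_j\le Cr$, up to time $\min\{t^*,T\}$.

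For $t^*\le t\le T$, all residuals are $O(r)$, so $g_j\le Cr$ again. Hence

$$M_0(T)\le\eta^5e^{2CrT^*}=O(\eta^5)<r.$$

**Conclusion.** The three steps show that $T=T^*$. For $t\in[t^*,T^*]$, (9) and (12) give

$$\sup_{x\in\mathbb S^{D-1}}|f(x)-F(x)|=O(r)=O(\alpha_0^2).$$

By (6) and (12), $\|y_k-f\|_k\le|\rho_k|+O(\eta)=O(r)$ for every $k$. Therefore $\mathcal L=O(r^2)=O(\alpha_0^4)$. $\square$
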